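# Nonparametric Quickest Detection of Rising and Fading Changes with Monotone Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is studied for independent real observations with a known pre-change distribution and no parametric model for the non-stationary post-change distributions. Each post-change likelihood ratio is assumed nondecreasing in the observation, and the first $n$ post-change distributions form $k$ stochastically monotone runs. A CuSum procedure built from Grenander likelihood ratios is proposed. It needs neither $n$ nor $k$, and its mean time to false alarm is at least $e^b$. Put $L=\log(en/k)$ and $r=b^{3/5}(kL^2)^{2/5}+b^{2/3}(kL)^{1/3}$. If $r\le b/2$, its probability of detection within $n$ samples is at most $\eta$ below that of any procedure that knows all the distributions and has mean time to false alarm at least $e^{b+C_\eta r}$. The order $r$ cannot be improved when $L^2\ll b/k\le(n/k)^{4/3}$. The procedure has first-order minimax expected delay under a weak law of large numbers, regular and at least polynomial growth of the cumulative Kullback–Leibler divergence, and a bound on the number of runs. For fading changes whose cumulative divergence grows regularly like $\log^p n$ with $p>2$, and which satisfy a second-moment condition, first-order optimal adaptation is possible if and only if $p>9/2$.

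**Index Terms.** Quickest change detection, non-stationary observations, nonparametric detection, Grenander estimator, oracle inequality.

## I. Introduction

In quickest change detection (QCD), a monitor must raise an alarm soon after the distribution of a data stream changes, while keeping the mean time to false alarm (MTFA) above a level $e^b$. If the observations are i.i.d. with known distributions on each side of the change, Page's CuSum procedure [1] is optimal [2], [3]. Lai [4] developed the asymptotic theory for general models in which information accumulates linearly.

Many changes evolve: an outbreak grows, peaks and recedes. Liang, Tartakovsky and Veeravalli [5] let the cumulative Kullback–Leibler (KL) divergence $g(n)$ grow nonlinearly and identified $g^{-1}(b)$ as the optimal delay under regularity conditions. They handled uncertainty through a smooth finite-dimensional family. Huang, Lee and Xie [6] showed that predictive procedures attain this delay when their prediction regret is $o(g)$, and verified this for finite-dimensional families with controlled curvature. Both approaches start from a formula for the noise and for the course of the change. What is known in advance is often only qualitative: larger observations are more suspicious, and the effect rises or falls over time.

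Nonparametric procedures with optimal delay are available for i.i.d. post-change data [7]–[9]. Robust procedures [10]–[12] are tuned to a least favorable law, so they do not adapt to the actual change. Monotone regression has been used for surveillance within an exponential family [13]. Hore, Wang and Ramdas [14] learn a fixed monotone density of p-values online. We are not aware of a previous determination of the cost of knowing neither the shape nor the evolution of the post-change distributions.

We determine this cost when the likelihood ratios are monotone and the first $n$ post-change distributions form $k$ stochastically monotone runs. A single wave has $k=2$. The cost, measured in the logarithm of the MTFA, has order

$$r=r(b,n,k):=b^{3/5}(kL^2)^{2/5}+b^{2/3}(kL)^{1/3},\qquad L:=\log(en/k).\tag{1}$$

Specifically:

1. We show that every procedure loses at least a constant multiple of $r$ when $L^2\ll b/k\le (n/k)^{4/3}$ (Theorem II.1).
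2. We construct one procedure that loses at most a constant multiple of $r$, for any fixed tolerance in detection probability, whenever $r\le b/2$ (Theorem III.1). No smoothness, moment or growth condition is needed.
3. We prove that it attains the expected delay $g^{-1}(b)$ under a weak law of large numbers, regular and at least polynomial growth of $g$, and $kL^2=o(g(n))$ (Theorem IV.1). The last condition is automatic if $g$ is superlinear.
4. For regular fading changes with $g(n)\asymp\log^pn$, $p>2$, and a second-moment bound, we show that first-order optimal adaptation is possible exactly when $p>9/2$ (Theorem IV.2).

We use several known tools. The distribution theory of the Grenander likelihood ratio goes back to [15]–[17]. Our recursion has the form used in optimal partitioning [18]. Comparison with the weakest member of an ordered family comes from robust QCD [10], [11]. Geometric blocks and hypercube lower bounds are standard in monotone estimation [19].

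Section II gives the model and the lower bounds, and Section III the procedure. Expected delays are treated in Section IV and dependent data in Section V. Section VI concludes, and two lemmas are proved in the Appendix.

## II. Information Bounds

Let $X_1,X_2,\dots$ be independent real random variables, and let $\nu$ be an unknown deterministic change point. Before time $\nu$ the density is $p_0$, which is known. For $j\ge1$, $X_{\nu+j-1}$ has a density $p_{1,j}$ that depends on the age $j$ but not on $\nu$. The following assumption holds throughout.

**Assumption II.1.** Each $p_{1,j}$ equals $p_0$ times a nondecreasing function.

Let $U_n$ be the upper-tail p-value of $X_n$ under $p_0$, randomized at atoms. Since $X_n$ is almost surely a function of $U_n$, we work with the $U_n$ and their filtration $(\mathcal F_n)$. Before the change they are uniform on $(0,1)$. At age $j$ they have a density $f_j$ in the set $\mathcal M$ of nonincreasing densities on $(0,1)$. We call $\mathbf f=(f_j)_{j\ge1}$ the *trajectory*.

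Write $f\succeq h$ if the distribution functions satisfy $F\ge H$. This means that $X$ is stochastically larger under $f$. An interval of ages is *fading* if $f_j\succeq f_{j+1}$ throughout it, and *rising* if the reverse holds. Either is called a *run*. For $1\le k\le n$, let $\mathcal W_{k,n}$ be the set of trajectories for which $\{1,\dots,n\}$ can be split into $k$ runs. Every trajectory belongs to $\mathcal W_{n,n}$.

Let $\mathbb P_\nu$ be the law with change point $\nu$, let $\mathbb P_\infty$ be the law without a change, and put $\mathbb P=\mathbb P_1$. Define

$$D(f)=\int f\log f,\qquad V(f)=\int f\log^2f,\qquad \lambda_n=\sum_{j\le n}\log f_j(U_j),\qquad g(n)=\sum_{j\le n}D(f_j),$$

and $g^{-1}(b)=\min\{n:g(n)\ge b\}$. Let $\mathcal C(b)$ be the class of stopping times with $\mathbb E_\infty\tau\ge e^b$. We use the delays of Lorden [2] and Pollak [20], and the probability of detection within $n$ samples:

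$$\mathrm{WADD}(\tau)=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad \mathrm{SADD}(\tau)=\sup_\nu\mathbb E_\nu[\tau-\nu+1\mid\tau\ge\nu],$$

$$\mathrm{PD}_n(\tau)=\inf_\nu\mathbb P_\nu\{\tau<\nu+n\mid\tau\ge\nu\}.$$

In the last two, $\nu$ ranges over the times with $\mathbb P_\infty\{\tau\ge\nu\}>0$. All three depend on $\mathbf f$, and

$$\mathrm{WADD}(\tau)\ge\mathrm{SADD}(\tau)\ge n\,(1-\mathrm{PD}_n(\tau)).\tag{2}$$

### A. Known Post-Change Distributions

If $\mathbf f$ is known, one can use the CuSum procedure

$$\tau_C(b)=\inf\Big\{n:\max_{l\le n}\sum_{i=l}^n\log f_{i-l+1}(U_i)\ge b\Big\}.$$

It belongs to $\mathcal C(b)$ [5, proof of Lemma II.2]. Taking $l=\nu$ shows that

$$\mathbb P_\nu\{\tau_C(b)\ge\nu+n\mid\mathcal F_{\nu-1}\}\le\mathbb P\{\lambda_n<b\}.\tag{3}$$

The next lemma is Lai's change-of-measure argument [4], in a form that also applies to mixtures.

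**Lemma II.1.** For $\tau\in\mathcal C(b)$ and $n\ge1$ there is a function $\varphi:(0,1)^n\to[0,1]$ such that, for every trajectory,

$$\int\varphi\le2ne^{-b},\qquad\mathrm{PD}_n(\tau)\le\int\varphi(u)\prod_{j\le n}f_j(u_j)\,du.\tag{4}$$

Moreover, for every density $\Lambda$ on $(0,1)^n$ and every real $x$,

$$\int\varphi\Lambda\le2ne^{x-b}+\int_{\{\log\Lambda>x\}}\Lambda.\tag{5}$$

*Proof.* Some $\nu$ satisfies $\mathbb P_\infty\{\tau<\nu+n\mid\tau\ge\nu\}\le2ne^{-b}$. Otherwise $\mathbb P_\infty\{\tau>ln\}\le(1-2ne^{-b})^l$ for all $l$, which gives $\mathbb E_\infty\tau\le e^b/2$. Let $\varphi(u)$ be this conditional probability given also $(U_\nu,\dots,U_{\nu+n-1})=u$. These observations are independent of $\mathcal F_{\nu-1}$, so (4) holds. Splitting the integral at $\log\Lambda=x$ gives (5). ∎

### B. Unknown Post-Change Distributions

To *flatten* $f\in\mathcal M$ on an interval $I$ is to replace it there by its average $\bar f$. This replaces the concave function $F$ by its chord over $I$. The result is therefore in $\mathcal M$ and is dominated by $f$. Flattening on a fixed interval preserves the order $\succeq$.

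A *cell* is a product $S\times I$ of an interval of ages and a subinterval of $(0,1)$ such that

$$\frac12\sum_{j\in S}\int_I\Big(\sqrt{f_j}-\sqrt{\bar f_j}\Big)^2\ge3.\tag{6}$$

Given $N$ disjoint cells within the first $n$ ages and $\sigma\in\{0,1\}^N$, let $\mathbf f^\sigma$ be obtained by flattening on the cells where $\sigma$ equals one. Let $\Lambda_\sigma$ be the joint density of its first $n$ observations. Since $\int\sqrt{fh}\le\exp\{-\frac12\int(\sqrt f-\sqrt h)^2\}$, condition (6) gives

$$\int\sqrt{\Lambda_\sigma\Lambda_{\sigma'}}\le e^{-3|\sigma-\sigma'|},\tag{7}$$

where $|\sigma-\sigma'|$ is the Hamming distance.

**Lemma II.2.** Let densities $\Lambda_\sigma$ satisfy (7), and put $\bar\Lambda=2^{-N}\sum_\sigma\Lambda_\sigma$. Under each $\Lambda_\sigma$, with probability at least $1-e^{-N/25}$,

$$\log\bar\Lambda\le\log\Lambda_\sigma-N/2.\tag{8}$$

*Proof.* By subadditivity of the square root, the mean of $\sqrt{\bar\Lambda/\Lambda_\sigma}$ is at most $2^{-N/2}(1+e^{-3})^N\le e^{-0.29N}$. Apply Markov's inequality at the level $e^{-N/4}$. ∎

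We need trajectories with many cells and little information. In the first construction below, most observations are perturbed slightly. In the second, rare observations are moved far into the tail. They produce the two terms of (1).

**Lemma II.3.** For integers $i\ge4$ and $t\ge2$ there are finite sequences $\mathsf A(i,t)$ and $\mathsf B(i,t)$ in $\mathcal M$, called epochs, with disjoint cells as follows. The integer $a$ and all implied constants are absolute, and the bounds hold whichever cells are flattened.

| Epoch | Length | Cells | $\sum D$ | $\sum V$ |
|---|---|---|---|---|
| $\mathsf A(i,t)$ | $a4^it^5$ | $(i-2)t^3$ | $\asymp it^5$ | $O(it^5)$ |
| $\mathsf B(i,t)$ | $a4^it^2$ | $t(t-1)$ | $O(t^3)$ | $O(t^4)$ |

Every density in $\mathsf A(i,t)$ has $D\asymp i4^{-i}$ and $V=O(D)$. Its cells and these bounds are unaffected by further flattening on $(0,u_0)$ with $u_0\le4^{-i-1}$. Every density in $\mathsf B(i,t)$ is at most $e^{2t}$. The concatenations $\mathsf A(4,t_4),\mathsf A(5,t_5),\dots$ and $\mathsf B(4,t),\mathsf B(5,t),\dots$ are fading, whichever cells are flattened.

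See the Appendix for the proof.

**Theorem II.1.** There is an absolute constant $c>0$, and for each $\eta\in(0,1)$ a constant $M_\eta$, with the following property. If $M_\eta L^2\le b/k\le(n/k)^{4/3}$, there is a finite set $\mathcal H\subset\mathcal W_{k,n}$ such that:

1. for every $\mathbf f\in\mathcal H$, the CuSum procedure tuned to $\mathbf f$ has $\mathrm{PD}_n(\tau_C(b+cr))\ge1-\eta$;
2. every $\tau\in\mathcal C(b)$ has $\mathrm{PD}_n(\tau)\le\eta$ for some $\mathbf f\in\mathcal H$.

*Proof.* Put $\beta=b/k$, so that $r=k(\beta^{3/5}L^{4/5}+\beta^{2/3}L^{1/3})$. Taking $M_\eta$ large makes both $L$ and $\beta/L^2$ large. For $4\le i\le L/20$, concatenate the epochs

- $\mathsf A(i,t)$ with $t=\lfloor c_0(\beta/L^2)^{1/5}\rfloor$, if $\beta\le L^7$;
- $\mathsf B(i,t)$ with $t=\lfloor c_0(\beta/L)^{1/3}\rfloor$, if $\beta>L^7$.

Choose the absolute constant $c_0$ so that the total information is at most $\beta/2$. The total length is $O(e^{0.07L}L^7)$ in the first case and $O(e^{0.07L}\beta^{2/3})=O(e^{0.96L})$ in the second. Both are below $n/k-1=e^{L-1}-1$.

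Now concatenate $k$ copies of this run. The number of cells is $N\asymp kL^2t^3$ in the first case and $N\asymp kLt^2$ in the second. In both cases $N\asymp r$, and the variance of the log-likelihood ratio is $O(N^2/L)$. In the first case, also flatten every density on $(0,e^{-b/2})$. Then in both cases all densities are at most $e^{b/2}$, and the total information $g_\sigma$ is at most $b/2$.

Insert at age one the uniform density on $(0,e^{-x_\sigma})$, where $x_\sigma=b+N/4-g_\sigma\ge b/2$. It dominates all the other densities and adds the constant $x_\sigma$ to the log-likelihood ratio. Complete the trajectory with uniform densities on $(0,1)$. Let $\mathcal H$ consist of the resulting $2^N$ trajectories. They lie in $\mathcal W_{k,n}$ and still satisfy (7). For each of them, Chebyshev's inequality gives

$$\mathbb P\{b+N/8<\lambda_n<b+3N/8\}\ge1-O(1/L).$$

Together with (3), this proves the first assertion, with $c$ chosen so that $cr\le N/8$.

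For the second, (8) shows that $\log\bar\Lambda\le b-N/8$ except with probability $O(1/L)+e^{-N/25}$. By (4) and (5) with $\Lambda=\bar\Lambda$, the average of $\mathrm{PD}_n(\tau)$ over $\mathcal H$ is at most

$$2ne^{-N/8}+e^{-N/25}+O(1/L).$$

Since $kL\ge\log(en)$, we have $r\ge(\beta/L)^{2/3}kL\ge M_\eta^{2/3}\log(en)$. The average is thus below $\eta$ for large $M_\eta$. ∎

## III. An Order-Optimal Procedure for Unknown Post-Change Distributions

For $0\le l<n$, define the Grenander log-likelihood ratio

$$T_{l,n}=\sup_{q\in\mathcal M}\sum_{i=l+1}^n\log q(U_i).$$

The supremum is attained by the left derivative of the least concave majorant of the empirical distribution function [15]. For $\varepsilon\in\mathcal E=\{2^{-1},2^{-2},\dots\}$, put $c_\varepsilon(m)=6/\varepsilon+4\varepsilon^{-1/2}\log m$ and $W^\varepsilon_0=0$, and let

$$W_n^\varepsilon=\max_{0\le l<n}\big[W_l^\varepsilon+(1-\varepsilon)T_{l,n}-c_\varepsilon(n-l)\big]^+.\tag{9}$$

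The *Grenander CuSum procedure* is

$$\hat\tau(b)=\inf\{n:\ W_n^\varepsilon\ge b+\log(4/\varepsilon)\text{ for some }\varepsilon\in\mathcal E\}.\tag{10}$$

It cuts the recent past into segments and fits a separate monotone density to each, at a penalty per segment. Note that $\hat\tau(b)$ is nondecreasing in $b$.

### A. False Alarms

The penalty is justified by the following lemma, which is proved in the Appendix.

**Lemma III.1.** For $m\ge1$ and $0<\varepsilon<1$,

$$\mathbb E_\infty\exp\{(1-\varepsilon)T_{0,m}-c_\varepsilon(m)\}\le\frac1{2m(m+1)}.$$

**Lemma III.2.** For every $b>0$, $\hat\tau(b)\in\mathcal C(b)$.

*Proof.* Let $w_n=\mathbb E_\infty e^{W_n^\varepsilon}$. Bounding the maximum in (9) by a sum and using independence gives

$$w_n\le1+\sum_{m=1}^n\frac{w_{n-m}}{2m(m+1)}.$$

By induction, $w_n\le2$. Markov's inequality then gives $\mathbb P_\infty\{\hat\tau(b)=n\}\le\sum_{\varepsilon\in\mathcal E}\varepsilon e^{-b}/2=e^{-b}/2$. Hence

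$$\mathbb E_\infty\hat\tau(b)\ge\int_0^{2e^b}(1-xe^{-b}/2)\,dx=e^b.\qquad∎$$

### B. Comparison with Procedures That Know the Trajectory

For $0<s<1$ put $\Psi_s(f)=-\log\int f^{1-s}\ge0$ and $\psi_n(s)=\sum_{j\le n}\Psi_s(f_j)$. Suppose $f\succeq h$ in $\mathcal M$. Since $\log h$ is nonincreasing and $h^{-s}$ is nondecreasing,

$$\int f\log h\ge D(h),\qquad\int fh^{-s}\le e^{-\Psi_s(h)}.\tag{11}$$

The first inequality and Gibbs' inequality give $D(f)\ge D(h)$. The second and Hölder's inequality $\int f^{1-s}\le(\int fh^{-s})^{1-s}(\int h^{1-s})^s$ give $\Psi_s(f)\ge\Psi_s(h)$. Thus $D$ and $\Psi_s$ preserve the order.

**Lemma III.3.** Let $\mathbf f\in\mathcal W_{k,n}$ and $0<\varepsilon<1$. The $k$ runs can be cut into $K\le2kL/\varepsilon$ blocks with the following property. If $\tilde f_j$ is the $\succeq$-smallest density in the block containing $j$, then

$$\sum_{j\le n}\Phi(\tilde f_j)\ge(1-\varepsilon)\sum_{j\le n}\Phi(f_j)\tag{12}$$

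for every order-preserving $\Phi:\mathcal M\to[0,\infty]$.

*Proof.* Number the ages in a run of length $m$ from its largest density to its smallest. Start blocks at $j_1=1$ and $j_{i+1}=\lfloor(1+\varepsilon)j_i\rfloor+1$. This gives at most $1+\log m/\log(1+\varepsilon)\le2\varepsilon^{-1}\log(em)$ blocks. Summing over the runs and using concavity of the logarithm bounds $K$.

Within a run, a level set $\{j:\Phi(f_j)>y\}$ has the form $\{1,\dots,J\}$. The set $\{j:\Phi(\tilde f_j)>y\}$ is the union of the complete blocks inside it. If $J$ lies in block $i$ and is not its last element, the number of ages lost is $J-j_i+1\le\varepsilon j_i\le\varepsilon J$. Otherwise none is lost. Integrating over $y$ proves (12). ∎

**Lemma III.4.** Suppose $U_\nu,\dots,U_{\nu+n-1}$ are independent of each other and of $\mathcal F_{\nu-1}$, with densities $f_1,\dots,f_n$ forming $k$ runs. The earlier observations may be arbitrary. Let $\pi=\Pr\{\hat\tau(b)\ge\nu+n\mid\mathcal F_{\nu-1}\}$, and assume $r\le b/2$. Then, for $0<s<1$,

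$$\pi\le\exp\{s(b+90r)-(1-2r/b)\psi_n(s)\}.\tag{13}$$

For each $\eta\in(0,1)$ there is also a constant $A_\eta$, depending only on $\eta$, such that

$$\pi\le\mathbb P\{\lambda_n<b+A_\eta r\}+\eta.\tag{14}$$

*Proof.* The past enters only through $W_{\nu-1}^\varepsilon\ge0$, so we index the $n$ observations as $U_1,\dots,U_n$. Call the event $\{\hat\tau(b)\ge\nu+n\}$ a miss. The assumption $r\le b/2$ forces $b\ge32$.

*Step 1: a pathwise bound.* Choose $\varepsilon\in\mathcal E$ with $r/b\le\varepsilon\le2r/b$. By (1), $kL\le b\varepsilon^3$ and $kL^2\le b\varepsilon^{5/2}$. Take the blocks of Lemma III.3. Since $K\ge k$, the logarithms of their lengths sum to at most $K\log(n/K)\le KL$. Their total penalty is therefore at most

$$K(6\varepsilon^{-1}+4L\varepsilon^{-1/2})\le12kL\varepsilon^{-2}+8kL^2\varepsilon^{-3/2}\le20\varepsilon b\le40r.$$

Put $\tilde\lambda=\sum_{j\le n}\log\tilde f_j(U_j)$. Iterating (9) over the blocks shows that the final value of $W^\varepsilon$ is at least $(1-\varepsilon)\tilde\lambda-40r$. Also $\log(4/\varepsilon)\le\log(4b^{1/3})\le r$, and $(b+41r)/(1-\varepsilon)\le b+2\varepsilon b+82r$. Hence

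$$\text{a miss implies }\ \tilde\lambda<x:=b+90r.\tag{15}$$

By Markov's inequality, (11) and (12),

$$\mathbb P\{\tilde\lambda<x\}\le e^{sx}\prod_{j\le n}\int f_j\tilde f_j^{-s}\le\exp\{sx-(1-\varepsilon)\psi_n(s)\}.\tag{16}$$

This proves (13).

*Step 2: truncation.* Let $u_0=e^{-3b}$. A single observation $U\le u_0$ has Grenander statistic $\log(1/U)\ge3b$. It raises $W^{1/2}$ to at least $3b/2-12\ge b+\log8$, and so excludes a miss.

Let $f_j^\circ$ be $f_j$ flattened on $(0,u_0)$. This trajectory has the same runs, and $f_j^\circ\le e^{3b}$. Obtain $U_j^\circ\sim f_j^\circ$ by resampling $U_j$ uniformly on $(0,u_0)$ whenever $U_j\le u_0$. Define $\lambda^\circ$, $\tilde\lambda^\circ$ and $g^\circ$ from $f_j^\circ$ and $U_j^\circ$, $j\le n$.

On a miss nothing is resampled. Then $\lambda^\circ=\lambda_n$, and $\tilde\lambda^\circ<x$ by (15) applied to $\mathbf f^\circ$. With $\Delta=\lambda^\circ-\tilde\lambda^\circ$, we obtain for every $y>0$

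$$\pi\le\mathbb P\{\lambda_n<x+y\}+\min\big(\mathbb P\{\tilde\lambda^\circ<x\},\ \mathbb P\{\Delta>y\}\big).\tag{17}$$

*Step 3: one of the last two probabilities is small.* By (11) and (12), $\mathbb E\Delta\le\varepsilon g^\circ$. Since $\mathbb Ee^{-\Delta}\le1$, the negative part of $\Delta$ has mean at most one. Thus

$$\mathbb P\{\Delta>y\}\le(\varepsilon g^\circ+1)/y.$$

Next take $s=1/(3b)$. For $0\le z\le e^{3b}$,

$$z-z^{1-s}-s(z-1)\ge\frac s3(z\log z-z+1).$$

Indeed, both sides and their derivatives vanish at $z=1$, and the second derivatives satisfy $s(1-s)z^{-1-s}\ge s/(3z)$. Setting $z=f_j^\circ(u)$ and integrating gives $\Psi_s(f_j^\circ)\ge sD(f_j^\circ)/3$. As $x\le46b$ and $\varepsilon\le1/2$, (16) yields

$$\mathbb P\{\tilde\lambda^\circ<x\}\le\exp\{16-g^\circ/(18b)\}.$$

Let $A=18(16+\log(1/\eta))$ and $y=3Ar/\eta$. If $g^\circ\ge Ab$, the last bound is at most $\eta$. Otherwise $\mathbb P\{\Delta>y\}\le(2Ar+1)/y\le\eta$. So (17) gives (14) with $A_\eta=90+3A/\eta$. ∎

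**Theorem III.1.** For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. If $r=r(b,n,k)\le b/2$, then for every $\mathbf f\in\mathcal W_{k,n}$ and every $\nu$, almost surely,

$$\mathbb P_\nu\{\hat\tau(b)<\nu+n\mid\mathcal F_{\nu-1}\}\ \ge\ \sup_{\tau\in\mathcal C(b+C_\eta r)}\mathrm{PD}_n(\tau)-\eta.$$

The supremum includes procedures designed for $\mathbf f$.

*Proof.* Let $x=b+A_{\eta/2}r$. By (14), the left side is at least $\mathbb P\{\lambda_n\ge x\}-\eta/2$. By (4) and (5), every $\tau\in\mathcal C(b+C_\eta r)$ satisfies

$$\mathrm{PD}_n(\tau)\le\mathbb P\{\lambda_n>x\}+2ne^{-(C_\eta-A_{\eta/2})r}.$$

Since $r\le b/2$ implies $kL\le b$, we have $r\ge kL\ge\log(en)$. It suffices to take $C_\eta=A_{\eta/2}+1+\log(4/\eta)$. ∎

In the range of Theorem II.1, and for $\eta<1/3$, no procedure in $\mathcal C(b)$ can satisfy this inequality with $cr$ in place of $C_\eta r$. The price of not knowing the trajectory is therefore a factor $e^{\Theta(r)}$ in the MTFA.

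*Remark.* The proof uses only $\varepsilon\ge b^{-1/3}$ and segments of length at most $n$. If (9) and (10) are restricted to these $\varepsilon$ and to segments of length at most $m$, Lemma III.2 still holds, and so does Theorem III.1 for $n\le m$. A concave majorant of sorted data takes linear time, so this version costs $O(m^2+m\log b)$ operations per observation.

## IV. Asymptotically Optimal Expected Delay

We now fix the trajectory and let $b\to\infty$. Write $n_b=g^{-1}(b)$, and let $k(n)$ be the least $k$ with $\mathbf f\in\mathcal W_{k,n}$.

### A. Polynomial or Faster Information Growth

**Theorem IV.1.** Suppose $g(n)$ is finite and tends to infinity, and that:

- (a) $\lambda_n/g(n)\to1$ in $\mathbb P$-probability;
- (b) $\liminf_n g(\lceil(1+\delta)n\rceil)/g(n)>1$ for every $\delta>0$;
- (c) $k(n)\log^2(en/k(n))=o(g(n))$.

Then

$$\mathrm{WADD}(\hat\tau(b))\sim\inf_{\tau\in\mathcal C(b)}\mathrm{SADD}(\tau)\sim g^{-1}(b).$$

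In particular, $\hat\tau(b)$ is first-order minimax for both delay criteria.

*Proof.* Fix $\delta\in(0,1)$. By (b), there is $\gamma>1$ with $g(\lceil(1+\delta)n\rceil)\ge\gamma g(n)$ for large $n$. Iterating shows that $n_b=b^{O(1)}$, and that some integer $\kappa$ satisfies $g(\kappa n)\ge4g(n)$ for large $n$.

For the lower bound take $n=\lfloor(1-\delta)n_b\rfloor$. For large $b$ we have $\lceil(1+\delta)n\rceil<n_b$, so $g(n)\le b/\gamma$. Apply (4) and (5) with $x=b/\sqrt\gamma$. By (a), $\mathrm{PD}_n(\tau)\to0$ uniformly over $\mathcal C(b)$. Then (2) gives $\inf\mathrm{SADD}\ge(1-\delta-o(1))n_b$.

For the upper bound put $m_{-1}=0$ and $m_i=\kappa^i\lceil(1+\delta)n_b\rceil$ for $i\ge0$. The stretch of ages $(m_{i-1},m_i]$ carries information

$$G_i=g(m_i)-g(m_{i-1})\ge\max\{\gamma b,\ \tfrac34g(m_i)\}.$$

By (a), its log-likelihood ratio divided by $G_i$ tends to one in probability as $b\to\infty$, uniformly in $i$.

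The stretch has at most $k(m_i)$ runs. On $(0,m]$, the function $x\log^2(em/x)$ increases to $4m/e$ and then decreases to $m$. Hence (c) shows that the quantity $kL^2$ of the stretch is $o(G_i)$, uniformly in $i$. At the level $b_i=G_i/\gamma\ge b$, the stretch therefore has $r=o(b_i)$.

Apply (14) at the level $b_i$, with $\eta$ arbitrarily small, and recall that $\hat\tau(b)\le\hat\tau(b_i)$. Given the past, the probability of surviving a stretch is at most some $\xi_b\to0$, uniformly in $i$ and $\nu$. Consequently

$$\mathrm{WADD}(\hat\tau(b))\le\sum_{i\ge0}m_i\,\xi_b^{\,i}=\frac{m_0}{1-\kappa\xi_b}=(1+\delta+o(1))n_b.$$

Let $\delta\to0$ and use (2) and Lemma III.2. ∎

*Remark.* Given (b), condition (c) holds whenever there are finitely many runs. Its left side never exceeds $4n/e$, so it also holds for **every** trajectory with $g(n)/n\to\infty$. Condition (a) concerns only sums that start at the change point. The left-tail conditions in [5], [6] are uniform over later starting times, which excludes changes that fade back to $p_0$.

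**Example IV.1.** For nonnegative Gaussian mean shifts, Assumption II.1 holds and $\operatorname{Var}\lambda_n=2g(n)$. Theorem IV.1 therefore covers both Gaussian models of [5] with positive amplitude: the exponentially growing mean, and the mean decaying like $j^{-\theta}$ with $0<\theta<1/2$. The Beta model fitted to pandemic data in [5] satisfies Assumption II.1 with two runs. Its total information is finite, so Theorem IV.1 does not apply to it, but Theorem III.1 does.

### B. The Limit of First-Order Adaptation

For $p>2$, let $\mathcal G_p$ be the set of fading trajectories with

$$D(f_j)\asymp j^{-1}\log^{p-1}(j+1),\qquad V(f_j)=O(D(f_j)),$$

where the constants may depend on the trajectory. These trajectories have $g(n)\asymp\log^pn$, so they all meet the growth condition $\log g^{-1}(x)=o(x)$ of [5].

**Theorem IV.2.** Let $p>2$ and $\zeta=(9-2p)/5$.

1. For every $\mathbf f\in\mathcal G_p$, $\mathrm{WADD}(\tau_C(b))\sim\inf_{\mathcal C(b)}\mathrm{SADD}\sim g^{-1}(b)$.
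2. If $p>9/2$, then $\mathrm{WADD}(\hat\tau(b))\sim g^{-1}(b)$ for every $\mathbf f\in\mathcal G_p$.
3. If $p\le9/2$, then $\mathrm{WADD}(\hat\tau(b))\le g^{-1}(b)\exp\{O(b^{\zeta/p})\}$ for every $\mathbf f\in\mathcal G_p$. Conversely, for every family $\tau_b\in\mathcal C(b)$ there is a fixed $\mathbf f\in\mathcal G_p$ such that

$$\limsup_{b\to\infty}\ b^{-\zeta/p}\log\frac{\mathrm{SADD}(\tau_b)}{g^{-1}(b)}>0.$$

Thus one family of procedures can be first-order minimax at every member of $\mathcal G_p$ if and only if $p>9/2$.

*Proof.* Constants may depend on $p$ and on the constants in the definition of $\mathcal G_p$. Put $\ell=\log n_b\asymp b^{1/p}$, and note that $g(n_b)=b+O(1)$. Comparison with an integral gives

$$g(n)-g(m)\asymp\log(n/m)\log^{p-1}n\qquad(2\le m\le n).\tag{18}$$

*Lower bound for a known trajectory.* Let $n=\lfloor(1-\delta)n_b\rfloor$. By (18), $g(n)\le b-2c_\delta\ell^{p-1}$ for some $c_\delta>0$. Apply (4) and (5) with $x=b-c_\delta\ell^{p-1}$. Since $p>2$, both $\log n$ and $(\operatorname{Var}\lambda_n)^{1/2}=O(\ell^{p/2})$ are $o(\ell^{p-1})$. So $\mathrm{PD}_n(\tau)\to0$ uniformly over $\mathcal C(b)$, and (2) gives $\inf\mathrm{SADD}\ge(1-\delta-o(1))n_b$.

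*Upper bounds.* For $s\le1/2$, Taylor's formula gives

$$\int f^{1-s}\le1-sD(f)+\frac{s^2}2\int\max(f,\sqrt f)\log^2f.$$

On $[0,1]$ we have $\sqrt z\log^2z=O(z\log z-z+1)$, so the last integral is $O(V(f)+D(f))$. Hence $\psi_n(s)\ge(s-Cs^2)g(n)$ for some $C\ge1$.

Let $n\ge(1+\delta)n_b$, and put $y=\log(n/n_b)$ and $d=g(n)-b$. By (18), $d\ge c\,y\log^{p-1}n$. Use the level $b'=g(n)-d/2\ge\max\{b,g(n)/2\}$, for which

$$r'=r(b',n,1)=O\big(\log^{(3p+4)/5}n+\log^{(2p+1)/3}n\big).$$

Suppose $r'\le d/376$. Then $r'\le b'/2$, and the exponent in (13) at the level $b'$ is at most

$$-s(d/2-94r')+Cs^2g(n)\le-sd/4+Cs^2g(n).$$

Taking $s=d/(8Cg(n))$ gives

$$\mathbb P_\nu\{\hat\tau(b)\ge\nu+n\mid\mathcal F_{\nu-1}\}\le e^{-d^2/(64Cg(n))}\le e^{-c'y^2\ell^{p-2}}\le(n/n_b)^{-\omega},\tag{19}$$

where $\omega=c'\log(1+\delta)\,\ell^{p-2}\to\infty$. The right side sums to $o(n_b)$ over $n\ge(1+\delta)n_b$.

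By (3) and Chernoff's bound, $\tau_C(b)$ satisfies (19) with no condition on $r'$. This proves part 1.

If $p>9/2$, then $r'=o(\log^{p-1}n)$. For large $b$, (19) thus holds at every $n\ge(1+\delta)n_b$. This proves part 2.

If $p\le9/2$, then $0\le\zeta<1$ and $r'=O(\log^{p-1+\zeta}n)$. The condition on $r'$ holds when $y\ge C_1(\ell+y)^\zeta$, and hence, for large $b$, whenever $y\ge C_2\ell^\zeta$. This proves the upper bound in part 3.

*Converse in part 3.* Concatenate all the epochs $\mathsf A(i,t_i)$, $i\ge4$, with $t_i=\lceil i^{(p-2)/5}\rceil$. Flatten the cells according to an infinite sequence $\sigma$ of fair coin tosses. For $i\ge5$, an age $j$ in epoch $i$ satisfies $j\asymp4^ii^{p-2}$, and $D(f_j^\sigma)\asymp i4^{-i}$. Thus every $\mathbf f^\sigma$ lies in $\mathcal G_p$, with constants independent of $\sigma$.

Let $n$ be the last age of epoch $i$, and let $N$ be the number of cells up to that age. Then

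$$\log n\asymp i,\qquad N\asymp i^{(3p+4)/5}=o(i^p),\qquad g_\sigma(n)\asymp i^p,\qquad\operatorname{Var}\lambda_n=O(i^p).$$

Set $b_i(\sigma)=\lfloor g_\sigma(n)-N/4\rfloor$. For large $i$, it takes values in a set $\mathcal B_i$ of $O(i^p)$ positive integers. For $b\in\mathcal B_i$, let $\varphi_b$ be the function given by Lemma II.1 for $\tau_b$ and $n$. Put $q_i(\sigma)=\int\varphi_{b_i(\sigma)}\Lambda_\sigma$.

By (8) and Chebyshev's inequality, $\log\bar\Lambda\le b_i(\sigma)+1-N/8$ except with $\Lambda_\sigma$-probability $e^{-N/25}+O(i^p/N^2)$. Averaging over $\sigma$ gives

$$\mathbb E\,q_i\le e^{-N/25}+O(i^{-(p+8)/5})+\sum_{b\in\mathcal B_i}\int_{\{\log\bar\Lambda\le b+1-N/8\}}\varphi_b\bar\Lambda.$$

By (4), the last sum is at most $2n|\mathcal B_i|e^{1-N/8}$. All three terms are summable in $i$, so $q_i(\sigma)\to0$ for almost every $\sigma$.

Fix such a $\sigma$. By (2) and (4), $\mathrm{SADD}(\tau_{b_i})\ge(1-o(1))n$. On the other hand, $g(n)-g(g^{-1}(b_i))\ge N/4-O(1)$, so (18) gives

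$$\log\frac n{g^{-1}(b_i)}\ge\frac{cN}{i^{p-1}}\asymp i^\zeta\asymp b_i^{\zeta/p}.\qquad∎$$

## V. Extension to Composite and Dependent Models

The guarantees for $\hat\tau$ require only one-sided control of conditional distributions.

**Proposition V.1.** Let $U_n\in(0,1)$ be adapted to a filtration $(\mathcal F_n)$, and let $H_n$ be its conditional distribution function given $\mathcal F_{n-1}$.

1. If $H_n(u)\le u$ for all $n$ and $u$, then $\mathbb E\hat\tau(b)\ge e^b$.
2. If $H_{\nu+j-1}\ge F_j$ for all $j$, then, given $\mathcal F_{\nu-1}$, the delay of $\hat\tau(b)$ is stochastically no larger than it is for independent post-change observations with trajectory $\mathbf f$.

*Proof.* Let $\xi_n$ be the randomized probability integral transform of $U_n$ by $H_n$. Each $\xi_n$ is uniform and independent of the past, and $U_n=H_n^{-1}(\xi_n)$ almost surely. In the first case $U_n\ge\xi_n$. In the second, $U_{\nu+j-1}\le F_j^{-1}(\xi_{\nu+j-1})$. Every $W_n^\varepsilon$ is nonincreasing in each observation, so both assertions follow, the first by Lemma III.2. ∎

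Conservative p-values for a composite pre-change hypothesis may therefore be used. We do not claim optimality in these larger models.

## VI. Conclusion

With a known pre-change distribution and monotone likelihood ratios, a rising or fading change can be detected without a parametric model at a cost of $e^{O(r)}$ in the MTFA, provided $r\le b/2$. This order is sharp when $L^2\ll b/k\le(n/k)^{4/3}$. The cost is negligible for the first-order expected delay under the conditions of Theorem IV.1. Within the classes $\mathcal G_p$, it stops being negligible exactly at $p=9/2$.

We have not determined the sharp price for shorter horizons, and multivariate and two-sided changes are not covered. The constants were not optimized and the bounds are informative only for large $b$. Performance at practical thresholds remains to be studied numerically.

## Appendix

**Proof of Lemma II.3.** Each epoch consists of blocks of ages on which the density is constant, and each cell is a block times an interval. Flattening can only lower a distribution function. To prove the fading property, it thus suffices to show that each block, however flattened, dominates the unflattened next block.

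*Epoch $\mathsf A(i,t)$.* Let

$$f_\theta(u)=1+\theta(u^{-1/2}-2),\qquad F_\theta(u)=u+2\theta(\sqrt u-u).$$

Use $t^2$ blocks of length $a4^it^3$, with $\theta=2^{-i-l/t^2}$ for $0\le l<t^2$. The intervals are $(e^{-(w+1)/t},e^{-w/t})$ for integers $2t\le w<it$. They lie in $[\theta^2,1/4]$. Each has the form $I=(v,ve^{1/t})$, with $v/t\le|I|\le2v/t$.

On $I$, the function $\sqrt u$ exceeds its chord by at most

$$\frac{|I|^2}8\cdot\frac{v^{-3/2}}4\le\frac{\sqrt v}{8t^2}\le\frac{\sqrt u-u}{4t^2}.$$

Any flattened version of $F_\theta$ therefore dominates $F_{\theta'}$ with $\theta'=\theta(1-1/(4t^2))$. The next block has parameter $\theta2^{-1/t^2}\le\theta'$, also when it belongs to the next epoch. This gives the fading property.

On $I$ we have $f_\theta\le2$ and $|f_\theta'|\ge\frac\theta2(ev)^{-3/2}$. Hence

$$\int_I\Big(\sqrt{f_\theta}-\sqrt{\bar f_\theta}\Big)^2\ge\frac18\int_I(f_\theta-\bar f_\theta)^2\ge\frac{|I|^3}{96}\inf_I|f_\theta'|^2\ge c\,4^{-i}t^{-3},$$

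and (6) holds for large $a$.

Let $h$ be any flattened version of $f_\theta$, and write $D(h)=\int(h\log h-h+1)$. On $(0,\theta^2)$ we have $1\le f_\theta\le2\theta u^{-1/2}$, so this range contributes $O(\theta^2)$ to both $D$ and $V$. By Jensen's inequality, this remains true after flattening on $(0,u_0)$ with $u_0\le4^{-i-1}\le\theta^2$.

On $[\theta^2,1)$ we have $1/2\le h\le2$, so both integrands are comparable to $(h-1)^2$. By Jensen's inequality, the integral of $(h-1)^2$ over this range is $O(\theta^2\log(1/\theta))$. It is also at least of this order, because $h(u)-1\ge f_\theta(eu)-1\ge\theta u^{-1/2}/4$ for $\theta^2\le u\le1/36$. Thus $D(h)\asymp i4^{-i}$ and $V(h)=O(D(h))$. The first row of the table follows.

*Epoch $\mathsf B(i,t)$.* Now let

$$f_\theta(u)=\min(e^{2t},\theta/u)\ \text{ for }u\le\theta,\qquad f_\theta(u)=1-\frac{2t\theta}{1-\theta}\ \text{ for }u>\theta.$$

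Use $t$ blocks of length $a4^it$, with $\theta=t^{-1}4^{-i-l/t}$ for $0\le l<t$. The intervals are $(\theta e^{-w-1},\theta e^{-w})$ for integers $1\le w<t$.

On $[\theta e^{-2t},\theta]$ we have

$$F_\theta(u)=\theta\big(1+2t+\log(u/\theta)\big),\qquad\partial_\theta F_\theta(u)=2t+\log(u/\theta)\ge0.$$

To the left of this range $F_\theta(u)=e^{2t}u$. To the right, $F_\theta(u)=1-(1-u)f_\theta(u)$ increases with $\theta$. So $F_\theta$ is nondecreasing in $\theta$ everywhere.

Each interval has mass $\theta$, so flattening lowers $F_\theta$ by at most $\theta$. The next block has parameter $\theta'=4^{-1/t}\theta\in[\theta/2,(1-1/t)\theta]$. For $u\in[\theta e^{-t},\theta/e]$, the derivative above is at least $t$ for all parameters between $\theta'$ and $\theta$. Hence $F_\theta(u)-F_{\theta'}(u)\ge\theta$, which gives the fading property.

By scaling, on each interval

$$\int_I\Big(\sqrt{f_\theta}-\sqrt{\bar f_\theta}\Big)^2=\theta\int_1^e\big(v^{-1/2}-(e-1)^{-1/2}\big)^2dv,$$

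so (6) holds for large $a$. Any flattened version $h$ has mass $(2t+1)\theta$ on $(0,\theta)$, where $0\le\log h\le2t$. Elsewhere $h=1-O(t\theta)\le1$. Thus $D(h)=O(t^2\theta)$ and $V(h)=O(t^3\theta)$. The second row of the table follows. ∎

**Proof of Lemma III.1.** We use the decomposition into faces of the concave majorant, as in [16], and give the computation in full. The $m$ spacings of the ordered sample, starting from zero, have density $m!$ on $\{y\in\mathbb R_+^m:\sum y_i\le1\}$. Suppose the majorant has $d$ faces of positive slope, containing $j_1,\dots,j_d$ sample points and having widths $x_1,\dots,x_d$. Then

$$T_{0,m}=\sum_{i=1}^dj_i\log\frac{j_i}{mx_i}.$$

Up to a null set, a given grouping of the spacings is the grouping into faces exactly when two conditions hold: the points of each group lie below its chord, and the ratios $j_i/x_i$ decrease.

Given $x_i$, the spacings of group $i$ fill a simplex of volume $x_i^{j_i-1}/(j_i-1)!$. Almost everywhere, exactly one of their $j_i$ cyclic shifts meets the first condition. It is the shift that starts at the minimum of the centered partial sums. After summing over $(j_1,\dots,j_d)$, the integrand is symmetric in the pairs $(j_i,x_i)$, so the second condition contributes a factor $1/d!$. Therefore

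$$\mathbb E_\infty e^{(1-\varepsilon)T_{0,m}}=m!\sum_{d\ge1}\frac1{d!}\sum_{j_1+\dots+j_d=m}\int_{\sum x_i\le1}\prod_{i=1}^d\frac{x_i^{\varepsilon j_i-1}}{j_i!}\Big(\frac{j_i}m\Big)^{(1-\varepsilon)j_i}dx.$$

The Dirichlet integral equals $\prod_i\Gamma(\varepsilon j_i)/\Gamma(1+\varepsilon m)$. Put $\rho(x)=\Gamma(1+x)(e/x)^x$. Then

$$\frac{j^{(1-\varepsilon)j}\,\Gamma(1+\varepsilon j)}{j!}=\frac{\rho(\varepsilon j)}{\rho(j)}\big(\varepsilon^\varepsilon e^{1-\varepsilon}\big)^j.$$

The geometric factors cancel because $\sum j_i=m$. With $a_j=\rho(\varepsilon j)/(\varepsilon j\rho(j))$, we obtain

$$\mathbb E_\infty e^{(1-\varepsilon)T_{0,m}}=\frac{\rho(m)}{\rho(\varepsilon m)}\sum_{d\ge1}\frac1{d!}\sum_{j_1+\dots+j_d=m}\prod_{i=1}^da_{j_i}\le\frac{\rho(m)}{\rho(\varepsilon m)}\exp\Big(\sum_{j\le m}a_j\Big).$$

Stirling's bounds, together with $\rho(x)\le e$ for $x\le1$, give $\sqrt{2\pi x}\le\rho(x)\le1.1\sqrt{2\pi}\max(1,\sqrt x)$. Hence

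$$\frac{\rho(m)}{\rho(\varepsilon m)}\le1.1\,\varepsilon^{-1/2},\qquad a_j\le1.1\big(\varepsilon^{-1}j^{-3/2}+\varepsilon^{-1/2}j^{-1}\big).$$

Using $\sum_jj^{-3/2}<2.62$, $\sum_{j\le m}j^{-1}\le1+\log m$ and $\log(1/\varepsilon)\le1/(e\varepsilon)$, we get

$$\log\mathbb E_\infty e^{(1-\varepsilon)T_{0,m}}\le4.3/\varepsilon+1.1\,\varepsilon^{-1/2}\log m.$$

Adding $\log(2m(m+1))\le\log4+2\log m$ gives a total of at most $c_\varepsilon(m)$. ∎
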